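# The price of slow mixing in sample path generalization bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer's generalization bound for $\varphi$-mixing processes carries the mixing coefficient as an additive penalty. For the classical coefficient we determine the smallest term that can replace it, for every mixing rate, up to constants in front and in an exponent. Let $N=n/(\tau\ln(1/\delta))$. If only $\varphi(\tau)\le\alpha\le1/4$ is known, then every valid data-dependent bound overshoots, on some process, by $cN^{-1/2}\exp(c\alpha\sqrt{\ln N})$. A hold-out estimator attains a rate of this form without any decay of the coefficients. A prescribed mixing rate guarantees the accuracy $N^{-1/2}$ of independent data if and only if $\sum_k\varphi(k)/(k\sqrt{\ln k})$ converges.

## 1 Introduction

A guarantee computed from dependent observations has to pay for their dependence. Maurer [10] bounds the risk of a Lipschitz loss by four terms: its largest value on the sample, an estimate of the distance of new data from the sample path, a confidence term, and the mixing coefficient $\varphi(\tau)$. The last term does not decrease with the sample size, and at the mixing time as defined in [10] it equals $1/4$. We ask how far it can be reduced, by any method.

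The usual response is to increase the lag, as in blocking [19] and delayed martingale arguments [1, 2]. With effective sample size $N=n/(\tau\ln(1/\delta))$, the error is then of order at best $\min_k\{\varphi(k\tau)+\sqrt{k/N}\}$. It decays logarithmically if $\varphi$ does. The concentration inequalities of Rio [14] and Samson [15] give $N^{-1/2}$ when $\varphi$, respectively $\sqrt\varphi$, is summable.

For very slow mixing, the strongest results we know are the moment inequalities for $\rho$-mixing sequences [7, 16]. They multiply $N^{-1/2}$ by $\exp\big(C\sum_{j\le\log_2N}\sqrt{\varphi(2^j\tau)}\big)$. Work on the missing mass has mainly treated Markov chains [12, 18] and exponential mixing [11]. Lower bounds obtained from Markov chains [6, 18] detect the factor $\tau$, but no further cost of slow decay.

We show that there is a further cost, and that it is much smaller than these upper bounds allow. In the simplest form of the result, if $\varphi(k\tau)\le a(k)\le 1/4$ with $a$ nonincreasing, the best achievable error is of order
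$$
\frac1{\sqrt N}\exp\Bigg(\Theta\bigg(\sum_{1\le j\le\log_2N}\frac{a(2^j)}{\sqrt j}\bigg)\Bigg).
$$
The table shows the factor multiplying $N^{-1/2}$.

| $a(k)$ | from [7, 16] | optimal |
|---|---|---|
| constant $\alpha$ | $N^{O(\sqrt\alpha)}$ | $\exp\Theta(\alpha\sqrt{\ln N})$ |
| $\asymp(\ln k)^{-\beta}$, $0<\beta<1/2$ | $\exp O((\ln N)^{1-\beta/2})$ | $\exp\Theta((\ln N)^{1/2-\beta})$ |
| $\asymp(\ln k)^{-1/2}$ | $\exp O((\ln N)^{3/4})$ | $(\ln N)^{\Theta(1)}$ |
| $\asymp(\ln k)^{-\beta}$, $1/2<\beta<2$ | $\exp O((\ln N)^{1-\beta/2})$ | $\Theta(1)$ |

The reason is that small dependences at different dyadic time scales enter the mixing coefficient through their Euclidean norm, while their effects on an average multiply.

The main contribution is a process which exploits this and gives a lower bound for all data-dependent guarantees. A matching upper bound shows that no process can be substantially worse.

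## 2 Notation and preliminaries

We write $[k]=\{1,\dots,k\}$. The process $\mathbf X=(X_i)_{i\in\mathbb Z}$ is stationary, with values in a standard Borel space $\mathcal X$ and marginal $\pi$. With $\mathcal A_k=\sigma(X_i:i\le k)$, the classical mixing coefficient [4] is
$$
\varphi(k)=\sup\{|\Pr(A\mid B)-\Pr A|:\ A\in\sigma(X_i:i\ge k),\ B\in\mathcal A_0,\ \Pr B>0\}.
$$
Almost surely, the conditional law of $(X_i)_{i\ge k}$ given $\mathcal A_0$ is within $\varphi(k)$ of its unconditional law in total variation. In [10] the event $A$ involves a single observation, and the lag is shifted by one. We call the version with $A\in\sigma(X_k)$ the *one-point coefficient* and return to it in Section 6.

A *profile* is a sequence $1/2>a(1)\ge a(2)\ge\dots\ge0$, extended by $a(x)=a(\lceil x\rceil)$. It need not tend to zero. For $\tau\in\mathbb N$, the class $\mathcal P(\tau,a)$ consists of the stationary processes with $\varphi(k\tau)\le a(k)$ for all $k\in\mathbb N$. Throughout,
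$$
0<\delta\le\tfrac1{16},\qquad u=\ln(1/\delta),\qquad N=\frac n{\tau u}\ge2,\qquad m=\lfloor n/2\rfloor .
$$
In particular $n>5\tau$ and $m\ge3$. For $\mu\in[0,1]$ put
$$
\Lambda(\mu)=\sum_{1\le j\le\log_2(\mu N)}\frac{a(2^j/\mu)}{\sqrt j},
$$
an empty sum being zero. This function is nondecreasing, and
$$
\Lambda(2\mu)\le\Lambda(\mu)+\tfrac12,\qquad \Lambda(\mu)\le\sqrt{\log_2(1+\mu N)}.\tag{1}
$$
Constants $C,C'$ may change from line to line. They depend only on a lower bound for $1-2a(1)$, so they are absolute when $a(1)\le1/4$.

Following [10], a gauge pair $(g,\Phi)$ for a loss class $\mathcal F$ satisfies $f(y)\le g(y,x)+\Phi(f,x)$ for all $f\in\mathcal F$ and $x,y\in\mathcal X$. It gives
$$
\mathbb E_\pi f\le\max_{i\in[k]}\Phi(f,X_i)+M_k,\qquad M_k:=\int\min_{i\in[k]}g(x,X_i)\,d\pi(x).\tag{2}
$$
For $1$-Lipschitz losses, with $g$ the metric and $\Phi(f,x)=f(x)$, the distance to the sample gives equality. A uniform guarantee for this class is therefore the same thing as an upper confidence bound on $M_k$. For the discrete metric, $M_k$ is the missing mass.

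## 3 Certificates and their accuracy

**Definition 3.1.** A *certificate* for a class of processes is a measurable function $\Gamma$ of $(X_1,\dots,X_n)$ such that $\Pr\{M_n\le\Gamma\}\ge1-\delta$ for every process in the class.

A certificate may depend on $n$, $\delta$ and the class. We compare it with $M_m$. Since $M_m\ge M_n$, this only strengthens the lower bound.

**Theorem 3.2.** *Let $g$ be the discrete metric on $\mathcal X=\{0,1,2,\dots\}$. For every $\mu\in[1/N,1]$ there is a finite-valued process in $\mathcal P(\tau,a)$ such that every certificate $\Gamma$ for $\mathcal P(\tau,a)$ satisfies, with probability at least $1/3$,*
$$
\frac\mu{10}\le M_m\le\frac\mu4\qquad\text{and}\qquad \Gamma\ge M_m+\frac1{5000}\sqrt{\frac\mu N}\;e^{\Lambda(\mu)/120}.
$$

For the converse we use the hold-out estimate
$$
H=\frac1{n-m-\tau+1}\sum_{k=m+\tau}^n\ \min_{i\in[m]}g(X_k,X_i).
$$

**Theorem 3.3.** *For every measurable $g:\mathcal X^2\to[0,1]$ and every process in $\mathcal P(\tau,a)$, with probability at least $1-\delta$,*
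$$
|H-M_m|\le r(M_m),\qquad\text{where}\quad r(\mu)=C\sqrt{\frac\mu N}\;e^{C\Lambda(\mu)}+\frac CN .
$$

**Remark 1.** The two theorems match. By (1), $r(\mu)\le\mu/2+C'/N$. On the event of Theorem 3.3 we thus have $M_m\le2H+2C'/N$, so
$$
\Gamma=H+r\big(\min\{1,\,2H+2C'/N\}\big)
$$
is a certificate. On the same event $H\le 2M_m+C'/N$, and (1) gives $\Gamma\le M_m+Cr(M_m)$.

**Remark 2.** With the factor $2$ used in [10], the penalty disappears altogether. If $g\le1$ and $\varphi(\tau)\le1/4$, then with probability at least $1-\delta$ all $f\in\mathcal F$ satisfy
$$
\mathbb E_\pi f\le\max_{i\in[m]}\Phi(f,X_i)+2H+\frac{C\tau\ln(1/\delta)}n .
$$
Applying Theorem 3.3 to $\mathbf 1\{g>t\}$ gives the corresponding bound on the probability of excessive losses, also for unbounded gauges.

**Remark 3.** Take $\mu=1$. Accuracy $O(N^{-1/2})$ is achievable on $\mathcal P(\tau,a)$ if and only if $\sum_ja(2^j)/\sqrt j<\infty$. By condensation this is equivalent to
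$$
\sum_{k\ge2}\frac{a(k)}{k\sqrt{\ln k}}<\infty .
$$

## 4 Amplifying a bias

To prove Theorem 3.2 we start from Gaussian noise with a mean $\theta$ too small to be detected. We pass it through one filter per dyadic scale, and each filter enlarges the mean slightly. Feedback from windows at many scales goes back to the examples of non-unique $g$-measures in [5, 3]. Controlling the dependence on the past by a sum of squares is the idea behind the uniqueness criterion of Johansson and Öberg [9].

**The gains.** Let $J=\lfloor\log_2(\mu N)\rfloor$. Put $\psi_j=a(2^{j+7}/\mu)$ for $j\in[J]$, $\psi_{J+1}=0$, and
$$
\epsilon_j=\frac1{30}\sum_{l=j}^J\frac{\psi_l-\psi_{l+1}}{\sqrt l}.
$$
Then, for $0\le i\le J$,
$$
0\le\epsilon_j\le\frac1{60},\qquad 30\Big(\sum_{j>i}\epsilon_j^2\Big)^{1/2}\le\psi_{i+1},\qquad \sum_j\epsilon_j\ge\frac{\Lambda(\mu)-3}{60}.\tag{3}
$$
Indeed, $30\epsilon$ is a combination of the unit vectors $l^{-1/2}\mathbf 1_{[l]}$ with coefficients $\psi_l-\psi_{l+1}\ge0$, and only those with $l>i$ affect the coordinates $j>i$. This gives the first two claims. For the third, summation by parts yields
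$$
30\sum_j\epsilon_j=\sum_l\psi_l(\sqrt l-\sqrt{l-1})\ge\tfrac12\sum_l\psi_l/\sqrt l,
$$
and the first seven terms of $\Lambda(\mu)$ add up to less than $3$.

**The process.** Declare each $t\in\mathbb Z$ *active*, independently, with probability $p=\mu/\tau$. Attach an independent standard normal variable $\gamma_t$ to each active time. Let $L_j=40\cdot2^j/p$. Among the $2^j$ active times immediately preceding $t$, let $W_j(t)$ consist of those which are at least $t-L_j$. Let $\chi$ be the projection of $\mathbb R$ onto $[-10,10]$. For active $t$ and $j=J,\dots,1$ define
$$
U^J_t=\theta+\gamma_t,\qquad U^{j-1}_t=U^j_t+\epsilon_j2^{-j/2}\,\chi\Big(2^{-j/2}\sum_{s\in W_j(t)}U^j_s\Big).\tag{4}
$$

Let $t(k)$ be the last active time not after $k$. If $t(k)\le k-\tau$, set $X_k=0$. Otherwise, using fresh randomness, let $X_k$ be uniform on $[Q]$ with probability
$$
\tfrac14+\tfrac1{40}\chi\big(U^0_{t(k)}\big)\in[0,\tfrac12],
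$$
and let $X_k=0$ with the remaining probability. The integer $Q$ is chosen later. This defines a stationary law $P_\theta$. The number $q_\theta=P_\theta\{X_0\ne0\}$ does not depend on $Q$.

**Lemma 4.1.** *For every $\theta$, $P_\theta\in\mathcal P(\tau,a)$.*

*Proof.* Fix $0\le i\le J$, two realizations of all the randomness at times $\le0$, and a common set of positive active times. Number these times $1,2,\dots$ and consider the first $T$ of them. We compare the two conditional laws of $(U^i_t)_{t\in[T]}$.

By (4), $U^i_t-\gamma_t$ depends only on earlier variables. Given either past, the values $(U^i_t)_{t\in[T]}$ therefore determine $(\gamma_t)_{t\in[T]}$, and hence all the $U^j_t$. Prescribe the same values of $U^i$ under both pasts, and let $\Delta^j\in\mathbb R^T$ be the resulting difference in $U^j$. Thus $\Delta^i=0$.

For $j>i$ put $E^j=\Delta^j-\Delta^{j-1}$. Since $|\chi|\le10$,
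$$
\|E^j\|_\infty\le20\,\epsilon_j2^{-j/2}.
$$
After the first $2^j$ active times, the window $W_j$ contains only positive times and is the same under both pasts. There we use that $\chi$ is $1$-Lipschitz. Each time belongs to at most $2^j$ windows, so
$$
\|E^j\|_1\le20\,\epsilon_j2^{j/2}+\epsilon_j\|\Delta^j\|_1 .
$$
It follows that $\frac{59}{60}\|\Delta^j\|_1\le\|\Delta^{j-1}\|_1+\frac13 2^{j/2}$. By induction $\|\Delta^j\|_1\le10\cdot2^{j/2}$, and hence $\|E^j\|_1\le30\,\epsilon_j2^{j/2}$. For $j\le l$ we obtain
$$
|\langle E^j,E^l\rangle|\le\|E^j\|_1\|E^l\|_\infty\le600\,\epsilon_j\epsilon_l\,2^{-(l-j)/2}.
$$
As $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$, this and (3) give
$$
\|\Delta^J\|_2^2\le3600\sum_{j>i}\epsilon_j^2\le4\psi_{i+1}^2 .
$$

Under either past, $U^i_t$ is normal with variance one given its predecessors. The two conditional means differ by $|\Delta^J_t|$. By the chain rule the relative entropy of the two laws is at most $2\psi_{i+1}^2$, and by Pinsker's inequality their total variation distance is at most $\psi_{i+1}$. Let $T\to\infty$ and average over the positive active times, which are independent of the past. The same bound then holds for the joint law of these times and the values of $U^i$ on them.

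Given $k\in\mathbb N$, choose the largest $i\in\{0,\dots,J\}$ with $\sum_{j\in[i]}L_j\le(k-1)\tau$. Then $(X_t)_{t\ge k\tau}$ is a function of the positive active times, the values of $U^i$ on them, and independent randomness. Hence $\varphi(k\tau)\le\psi_{i+1}$. If $i=J$ this is zero. Otherwise $k-1<80\cdot2^{i+1}/\mu$, so $k\le2^{i+8}/\mu$ and $\psi_{i+1}\le a(k)$. ∎

**Lemma 4.2.** *We have $\mu/8\le q_0\le\mu/4$, and for $0\le\theta\le\frac122^{-J/2}$,*
$$
q_\theta-q_0\ge\frac{\mu\theta}{100}\exp\Big(\frac12\sum_j\epsilon_j\Big).
$$

*Proof.* The event $\{t(0)>-\tau\}$ has probability $1-(1-p)^\tau\in[\mu/2,\mu]$. For $\theta=0$, $U^0$ is an odd function of the Gaussian variables, which gives the bounds on $q_0$.

Condition on $t(0)$. Run (4) for $\theta$ and for $0$ with the same active times and Gaussian variables, and let $D^j_t$ be the difference of the results. By monotonicity $D^{j-1}_t\ge D^j_t\ge\theta$. In both runs,
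$$
|U^j_t-\gamma_t|\le\theta+\tfrac16\sum_{l>j}2^{-l/2}\le2^{-j/2}.\tag{5}
$$

Let $I_j$ be the last $2^{j+1}$ active times up to and including $t(0)$. For $j\ge1$ let $A_j$ be the event that $I_j$ has diameter at most $L_j$ and that every sum of consecutive $\gamma_s$ in $I_j$ has modulus at most $9\cdot2^{j/2}$. Markov's inequality and Kolmogorov's maximal inequality give
$$
\Pr A_j\ge1-\tfrac1{20}-\tfrac2{4.5^2}\ge0.85 .
$$
Let $A_0=\{|\gamma_{t(0)}|\le9\}$. Then $\Pr A_0\ge0.98$ and $\Pr(A_j\mid A_0)\ge0.8$.

On $A_j$, the window $W_j(t)$ of each $t\in I_{j-1}$ has $2^j$ elements and lies in $I_j$. By (5), the argument of $\chi$ in (4) lies in $[-10,10]$ in both runs. Consequently
$$
\min_{I_{j-1}}D^{j-1}\ge(1+\epsilon_j\mathbf 1_{A_j})\min_{I_j}D^j .
$$
On $A_0$ we also have $|U^0_{t(0)}|\le10$ in both runs. By Jensen's inequality, the expected difference of the two values of $\chi(U^0_{t(0)})$ is at least
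$$
\theta\,\mathbb E\Big[\mathbf 1_{A_0}\prod_{j\in[J]}(1+\epsilon_j\mathbf 1_{A_j})\Big]\ge0.98\,\theta\exp\Big(0.8\sum_j\ln(1+\epsilon_j)\Big)\ge0.98\,\theta\exp\Big(\frac12\sum_j\epsilon_j\Big).
$$
Multiplying by $\frac1{40}\cdot\frac\mu2$ completes the proof. ∎

*Proof of Theorem 3.2.* Take $\theta=1/(20\sqrt{\mu N})$, which is allowed in Lemma 4.2. Choose $Q$ with
$$
n/Q\le\min\{\mu/40,\ (q_\theta-q_0)/2\}.
$$
Under $P_\theta$ we always have $M_n\ge q_\theta-n/Q$. By Lemma 4.1, the event $A=\{\Gamma<q_\theta-n/Q\}$ therefore has $P_\theta(A)\le\delta$.

The sample is a function, not depending on $\theta$, of auxiliary randomness and of the active times and values $U^J_t$ in an interval of at most $n+\tau+\sum_jL_j\le82n$ times. The likelihood ratio of these variables, for mean $0$ against mean $\theta$, has second moment at most
$$
(1-p+pe^{\theta^2})^{82n}\le\exp(164\,np\,\theta^2)\le e^{u/2},
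$$
because $np=\mu Nu$. By Cauchy–Schwarz, $P_0(A)\le(\delta e^{u/2})^{1/2}=\delta^{1/4}\le1/2$.

Under $P_0$, the symbol $0$ occurs among $X_1,\dots,X_m$ with probability at least $1-2^{-m}\ge7/8$. In that case $q_0-n/Q\le M_m\le q_0$. So with probability at least $3/8$ we have both $\mu/10\le M_m\le\mu/4$ and
$$
\Gamma-M_m\ge\frac{q_\theta-q_0}2\ge\frac1{4000}\sqrt{\frac\mu N}\,e^{(\Lambda(\mu)-3)/120},
$$
by Lemma 4.2 and (3). Thus $P_0$ is the required process. ∎

## 5 The variance of sums

We now prove Theorem 3.3. Until the final step let $\tau=1$, and put $\rho=\sqrt{2a(1)}<1$. Fix a measurable $z:\mathcal X\to[0,1]$ with mean $\mu>0$, and write $Z_i=z(X_i)-\mu$ and $b=\lceil1/\mu\rceil$.

We need two lemmas, proved in the appendix. The first uses stopping arguments of Ottaviani and Hoffmann-Jørgensen type, which Peligrad [13] applied to $\varphi$-mixing sequences.

**Lemma 5.1.** *Let $w\in\mathbb R^L$, $S_j=\sum_{i\in[j]}w_iZ_i$ and $s=\|S_L\|_2/\sqrt{1-\rho^2}$.*

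*(i) A bounded function of $(X_i)_{i\le0}$ and a bounded function of $(X_i)_{i\ge1}$ have correlation at most $\rho$.*

*(ii) For $0\le k\le L$, $\Pr\{\max_{k\le j\le L}|S_j-S_k|>12s\}\le1/17$.*

*(iii) Almost surely $\mathbb E[\sum_{i\in[b]}z(X_i)\mid\mathcal A_0]\le36$.*

*(iv) For every $\kappa\in\mathbb N$, almost surely*
$$
|\mathbb E[S_L\mid\mathcal A_0]|\le72\,a(\kappa/\mu)\,s+117\,\kappa\|w\|_\infty .
$$

The second lemma belongs to classical prediction theory. Recall that the canonical correlations of two finite-dimensional subspaces of $L_2$ are the singular values of the orthogonal projection from one to the other.

**Lemma 5.2.** *Let $(Y_l)$ be centered and stationary, with nonsingular covariance matrices. Let $\rho_1,\dots,\rho_L$ be the canonical correlations between the spans of $Y_{1-L},\dots,Y_0$ and of $Y_1,\dots,Y_L$, and put $I=-\sum_i\ln(1-\rho_i^2)$. Then*
$$
\operatorname{Var}(Y_1+\dots+Y_L)\le L\operatorname{Var}(Y_1)\exp\big(2\sqrt{I\ln(eL)}+I\big).
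$$

The key point is that Lemma 5.1(iv) is an almost sure bound. It therefore controls the sum of all squared canonical correlations, whereas $\rho$-mixing controls only the largest one. For Gaussian processes, summability of these squares is the known criterion for absolute regularity [8].

**Proposition 5.3.** *For every integer $J\ge0$,*
$$
\operatorname{Var}\Big(\sum_{i\in[b2^J]}Z_i\Big)\le C\,2^J\exp\Big(C\sum_{1\le l<J}\frac{a(2^l/\mu)}{\sqrt l}\Big).
$$

*Proof.* Put $V_j=1+2^{-j}\operatorname{Var}(\sum_{i\in[b2^j]}Z_i)$. Expanding the square and using Lemma 5.1(iii) gives
$$
\mathbb E\Big(\sum_{i\in[b]}z(X_i)\Big)^2\le b\mu(1+72)\le146 .
$$
By the triangle inequality, $V_0,\dots,V_4\le C$.

Let $j$ be a positive multiple of $4$, let $j<j'\le2j$, and put $L=2^{j'-j}$. Let $Y_l$ be the sum of the $Z_i$ over $(l-1)b2^j<i\le lb2^j$, plus an independent centered normal variable of variance $2^j$. Then
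$$
\operatorname{Var}Y_1=2^jV_j,\qquad\operatorname{Var}(Y_1+\dots+Y_L)=2^{j'}V_{j'} .
$$
Let $\mathcal G$ be generated by $\mathcal A_0$ and the $Y_l$ with $l\le0$.

Suppose $F=\sum_{l\in[L]}c_lY_l$ has variance one. Then $\|c\|_\infty\le2^{-j/2}$, and the part of $F$ coming from the $Z_i$ has variance at most one. Lemma 5.1(iv) with $\kappa=2^{j/4}$ gives, almost surely,
$$
|\mathbb E[F\mid\mathcal G]|\le C\eta_j,\qquad\eta_j:=a(2^{j/4}/\mu)+2^{-j/4}\le1 .
$$
Let $F_1,\dots,F_L$ be an orthonormal basis of the span of $Y_1,\dots,Y_L$. Applying the last bound to a countable dense set of unit vectors shows that $\sum_i\mathbb E[F_i\mid\mathcal G]^2\le C\eta_j^2$ almost surely. The span of $Y_{1-L},\dots,Y_0$ lies in $L_2(\mathcal G)$, so
$$
\sum_i\rho_i^2\le\sum_i\big\|\mathbb E[F_i\mid\mathcal G]\big\|_2^2\le C\eta_j^2 .
$$
The added noise only reduces correlations, so $\rho_i\le\rho$ by Lemma 5.1(i). Hence $I\le C\eta_j^2$, and Lemma 5.2 yields
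$$
V_{j'}\le V_j\exp(C\eta_j\sqrt j).
$$

Iterate this over the values $j=4,8,16,\dots$ below $J$. The terms $2^{-j/4}\sqrt j$ have a bounded sum. By monotonicity,
$$
\sqrt j\,a(2^{j/4}/\mu)\le C\sum_{j/8<l\le j/4}\frac{a(2^l/\mu)}{\sqrt l},
$$
and these ranges of $l$ are disjoint. ∎

*Proof of Theorem 3.3.* Let $\tau$ be arbitrary. Put $z(x)=\min_{i\in[m]}g(x,X_i)$ and $\mu=M_m$, both determined by $\mathcal A_m$. Split the times $k\ge m+\tau$ into $\tau$ residue classes. The process along one class has law in $\mathcal P(1,a)$.

Let $J\ge0$ be minimal with $2^J\ge\mu N$, and put $B=b2^J\ge N$. Let $s$ be as in Lemma 5.1 for $B$ unit weights, computed under the unconditional law of a class with $z$ held fixed. If $\mu=0$, take $B=\lceil N\rceil$ and $s=0$, for which Lemma 5.1(ii) is trivial. By Proposition 5.3,
$$
12s+1\le C\big(1+\sqrt{\mu N}\,e^{C\Lambda(\mu)}\big).\tag{6}
$$

Divide each class into successive episodes. An episode ends when it has $B$ terms, or earlier if its running sum of $z(X_k)-\mu$ exceeds $12s$ in modulus. All running sums in an episode have modulus at most $12s+1$.

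Condition on the whole process up to the end of the previous episode, or on $\mathcal A_m$ for the first episode. The new episode starts at least $\tau$ steps later. By Lemma 5.1(ii) and the total variation property in Section 2, it reaches length $B$ with conditional probability at least $1-\frac1{17}-\frac12>\frac25$.

Up to time $n$ a class has at most $Nu+1$ terms. It is therefore covered once $\lceil u+1\rceil\le3u$ episodes have reached length $B$. The number $\nu$ of episodes needed is stochastically dominated by a sum of that many independent geometric variables with parameter $2/5$. Each such variable $\xi$ has $\mathbb Ee^{\xi/4}\le e$, so $\mathbb Ee^{\nu/4}\le e^{3u}$.

By convexity the same bound holds for the average $\bar\nu$ over the $\tau$ classes. Thus $\bar\nu\le16u$ with probability at least $1-\delta$. Since $H$ averages at least $n/4$ terms, on this event
$$
|H-M_m|\le\frac4n\,\tau\bar\nu\,(12s+1)\le\frac{64(12s+1)}N .
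$$
Now apply (6). ∎

## 6 The role of the hypotheses

Four elementary examples explain the form of Theorem 3.3. The first three use the discrete metric.

**Example 1. The term $1/N$ is necessary.** Let $w\le n$ and $q\in[0,1]$. Make times active independently with probability $p$, where $(1-p)^{2n}=\delta$. If $(k-w,k]$ contains an active time, let $X_k$ be an independent Bernoulli$(q)$ variable. Otherwise let $X_k=0$. Then $\varphi(w)=0$, and the sample is identically zero with probability greater than $\delta$. Any certificate valid for this process has
$$
\Gamma(0,\dots,0)\ge q\,(1-\delta^{w/(2n)}).\tag{7}
$$
For $w=\tau$ and $q=1$ the right side is at least $1/(3N)$.

This also shows that Theorem 3.2 of [10] needs a correction. On this sample it asserts the bound $e\ln(1/\delta)/(n-\tau)$, which is less than $1/(3N)$ for $\tau\ge11$. Its proof identifies conditioning on the first $k-1$ observations with conditioning on the first $k-\tau$. The confidence term must carry a factor of order $\tau$.

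**Example 2. The one-point coefficient is not enough.** In Example 1 take $w=\lceil N\rceil\tau$ and $q=a(N)$. The one-point coefficient is at most $q$ at every lag and vanishes from lag $w$ on. It is therefore at most $a(k)$ at lag $k\tau$. By (7), $\Gamma(0,\dots,0)\ge a(N)/3$, although the same sample arises from the zero process, which has no missing mass. Under the weaker coefficient an additive penalty is unavoidable.

**Example 3. The threshold $1/2$ is exact.** Let all $X_k$ equal one fair random bit. Then $\varphi\equiv1/2$ and $M_n=1/2$, which forces $\Gamma(0,\dots,0)\ge1/2$ for every $n$.

**Example 4. The estimator must be changed.** Consider the tree with root $o$ and unit-length edges $o\,x_v$ and $x_vy_v$, for $v\in[Q]$. From $x_v$, a Markov chain moves to $y_v$ with probability $\alpha$. In all other cases it draws a fresh state, which is $o$ or a uniform $x_v$ with equal probability. Then $\varphi(1)\le\alpha$, and the $y_v$ have total stationary mass $\alpha/(2+\alpha)$.

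After the first visit to $o$, every observation is within distance $1$ of an earlier one. So the sequential estimate $G_t$ of [10], with $t=\tau=1$, has expectation $O(1/n)$. Yet the mass at distance greater than $1$ from the sample is at least $(1-n/Q)\,\alpha/(2+\alpha)$. For large $Q$, no multiple of $G_t$ can absorb the penalty uniformly in $n$.

## 7 Conclusion and limitations

For the classical $\varphi$-mixing coefficient,

- the additive penalty can be removed as soon as one coefficient is below $1/2$,
- the unavoidable price at missing mass of order $\mu$ is a factor $\exp\Theta(\Lambda(\mu))$ in the square-root term, and
- this price is uniformly bounded exactly when $\sum_ka(k)/(k\sqrt{\ln k})$ converges.

On the other hand,

- the constants in the two exponents differ,
- the upper bound is accurate for $M_m$, which may exceed $M_n$, and
- the upper bound needs control of the whole future, which is more than [10] assumes (Example 2).

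## A Remaining proofs

### A.1 Proof of Lemma 5.1

(i) Let $\mathcal B=\sigma(X_i:i\ge1)$. On the centered functions in $L_2(\mathcal B)$, the operator $TF=\mathbb E[\mathbb E[F\mid\mathcal A_0]\mid\mathcal B]$ is self-adjoint and positive. It satisfies $\|TF\|_\infty\le2a(1)\|F\|_\infty$. For bounded centered $F$ with $\|F\|_2=1$, Jensen's inequality for the spectral measure gives
$$
\|\mathbb E[F\mid\mathcal A_0]\|_2^{2k}=\langle F,TF\rangle^k\le\langle F,T^kF\rangle\le\rho^{2k}\|F\|_\infty^2 .
$$
Take roots and let $k\to\infty$.

(ii) By (i), $\|S_L\|_2^2\ge(1-\rho^2)\|S_L-S_j\|_2^2$ for every $j$. By Chebyshev's inequality, $\Pr\{|S_L-S_j|>6s\}\le1/36$. Condition on $j$ being the first index after $k$ with $|S_j-S_k|>12s$. With conditional probability at least $1-\frac1{36}-\frac12=\frac{17}{36}$ we have $|S_L-S_j|\le6s$, and then $|S_L-S_k|>6s$. So $\frac{17}{36}$ times the probability in (ii) is at most $\frac1{36}$.

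(iii) Let $v$ be the essential supremum of the conditional expectation. Stop the sum when it first exceeds $8$. The stopped sum is at most $9$. Since $b\mu\le2$, stopping has probability at most $1/4$, and hence conditional probability at most $3/4$. By stationarity and nonnegativity, the remaining terms then have conditional mean at most $v$. Thus $v\le9+3v/4$.

(iv) Let $v=\max_{0\le k\le L}\|\mathbb E[S_L-S_k\mid\mathcal A_k]\|_\infty$. Fix $k$ and put $k'=\min\{k+\kappa b,L\}$. By (iii) and $b\mu\le2$,
$$
|\mathbb E[S_{k'}-S_k\mid\mathcal A_k]|\le38\,\kappa\|w\|_\infty .
$$
Let $A$ be the event that $|S_j-S_{k'}|>12s$ for some $j>k'$. Let $T$ be the first such $j$, with $T=L$ off $A$. Write $U=S_T-S_{k'}$ and $R=S_L-S_T$, so that $\mathbb EU+\mathbb ER=0$.

Both $A$ and $U$ depend only on observations after time $k+\kappa b$, and $|U|\le12s+\|w\|_\infty$. Therefore
$$
|\mathbb E[U\mid\mathcal A_k]-\mathbb EU|\le2a(\kappa/\mu)(12s+\|w\|_\infty).
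$$
The variable $R$ vanishes off $A$. Conditioning at time $T$ and using (ii) gives
$$
|\mathbb E[R\mid\mathcal A_k]|\le v\Pr(A\mid\mathcal A_k)\le v\big(\tfrac1{17}+\tfrac12\big),\qquad|\mathbb ER|\le\tfrac v{17}.
$$
Adding these bounds and maximizing over $k$, we get
$$
v\le24\,a(\kappa/\mu)\,s+39\,\kappa\|w\|_\infty+\tfrac23v .
$$
Solving for $v$ and taking $k=0$ proves (iv). ∎

### A.2 Proof of Lemma 5.2

Let $\alpha_k\in(-1,1)$ be the partial autocorrelations of $(Y_l)$, and put $e_k=\operatorname{Var}(Y_1)\prod_{i\in[k]}(1-\alpha_i^2)$. We use two standard facts [17, Sections 1.5 and 1.7].

- The covariance matrix of $Y_1,\dots,Y_k$ has determinant $D_k=e_0e_1\cdots e_{k-1}$.
- Define $P_0=1$ and $P_k(\zeta)=\zeta P_{k-1}(\zeta)-\alpha_k\zeta^{k-1}P_{k-1}(1/\zeta)$. The covariances at lags $0,\dots,L$ are the corresponding Fourier coefficients of the Bernstein–Szegő density $e_L/|P_L|^2$ on the unit circle, with normalized arc length.

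Put $\iota_k=-\ln(1-\alpha_k^2)\ge\alpha_k^2$. The block determinant formula gives $D_{2L}/D_L^2=\prod_i(1-\rho_i^2)$. By the first fact,
$$
I=\sum_{1\le k<2L}\min\{k,2L-k\}\,\iota_k\ge\sum_{k\in[L]}k\,\iota_k .
$$
On the unit circle $|P_k|\ge(1-|\alpha_k|)|P_{k-1}|$. By the second fact and Parseval's identity,
$$
\frac{\operatorname{Var}(Y_1+\dots+Y_L)}{L\operatorname{Var}(Y_1)}\le\prod_{k\in[L]}\frac{1+|\alpha_k|}{1-|\alpha_k|}\le\exp\Big(\sum_{k\in[L]}(2\sqrt{\iota_k}+\iota_k)\Big).
$$
Finally $\sum_{k\in[L]}\iota_k\le I$, and Cauchy–Schwarz gives
$$
\sum_{k\in[L]}\sqrt{\iota_k}\le\Big(I\sum_{k\in[L]}\frac1k\Big)^{1/2}\le\sqrt{I\ln(eL)}.\qquad∎
$$
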